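# Non-uniform observability and the assignment of Lyapunov spectra by bounded gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper solves the pole placement problem with bounded gains for linear time-varying systems with bounded coefficients on the half-line. The Lyapunov spectrum of the observer error can be assigned arbitrarily if and only if two conditions hold: for some $\theta>1$ the observability Gramian on $[t,\theta t]$ is at worst exponentially small in $t$, and the output matrix has positive lower mean energy. For anti-stable plants, these conditions are equivalent to non-uniform exponential detectability with a bounded gain. We also characterize when the error system can be made Lyapunov regular with any spectrum. The proofs rest on a finite-time attainability theorem in which the gain is only logarithmic in the inverse Gramian. The results hold for state feedback as well, and the state feedback criterion extends to invertible discrete-time systems.

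## 1. Introduction

A linear time-invariant system is controllable exactly when state feedback can place its poles arbitrarily [19], and the dual statement holds for observers. For time-varying systems, Kalman's Gramians [10] replace the rank conditions and Lyapunov exponents replace the poles. The answer then depends on the gains that are allowed. With unrestricted gains, complete controllability is equivalent to stabilizability at every rate [2, 9].

With bounded coefficients and bounded gains, the classical hypothesis is uniform complete controllability. It is equivalent to uniform exponential stabilizability at every rate [9]. It allows one to assign the whole Lyapunov spectrum [13, 16] and to prescribe transition matrices [11]. However, it is not necessary for spectrum assignment. It characterizes assignability for *all* systems in the closure of the time shifts of the given one, and a single system can be assignable without it [3, 16]. The problem for completely controllable systems is taken up in [14], and [4] is a survey. We are not aware of an earlier necessary and sufficient condition for an individual system.

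Huerta, Monzón and Robledo introduced non-uniform complete controllability and observability, where the Gramian may deteriorate exponentially with the initial time [6, 8]. Under non-uniform bounded growth, they obtained non-uniform exponential stabilizability and detectability, with gains that need not be bounded. Huerta and Monzón [7] then sought a reciprocal result for anti-stable plants and controlled gains, modelled on the uniform equivalence in [18].

In this work we show that a non-uniform Gramian condition, together with an obstruction coming from Liouville's formula, decides the pole placement problem. Let $A$ and $C$ be bounded and let $M$ be the observability Gramian. Theorem 2 states that bounded gains $L$ can give $A-LC$ every Lyapunov spectrum if and only if there are $\theta>1$ and $\nu\ge0$ with

$$
M(t,\theta t)\ge e^{-\nu t}I\ \text{ for large } t,\qquad\text{and}\qquad \liminf_{t\to\infty}\frac1t\int_0^t\operatorname{tr}C^TC>0 .
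$$

The second condition is a single scalar inequality. The output may therefore see all directions but one exponentially weakly. A gain of size $O(1+\max|\lambda_i|)$ still assigns the spectrum $\lambda_1,\dots,\lambda_n$.

The usual gains contain the inverse Gramian, which here can be exponentially large. We use that inverse only for exponentially small corrections. A bounded gain stretches one solution, the small correction is applied, and the same solution is contracted again. What remains is a large shear, and such shears generate all matrices of determinant one. Amplifying a small perturbation in this way is in the spirit of Millionshchikov's rotation method [15]. Building transition matrices from factors on consecutive intervals is also the approach of [1, 11, 12, 13]. The new point is the logarithmic size of the gain.

### 1.1. Structure of the article and notations

Section 2 contains the preliminaries. Section 3 introduces the non-uniform conditions and the estimate behind their necessity. Section 4 proves the attainability theorem. Section 5 proves the main result, studies the non-uniformity of the closed loop and gives examples. Section 6 treats state feedback.

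We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\mathbf e_i$ for the standard basis. For an invertible matrix, put
$$\ell(H)=\ln\max\{\|H\|,\|H^{-1}\|\}\ge0 .$$
Then $\ell(GH)\le\ell(G)+\ell(H)$.

## 2. Preliminaries

Consider the system
$$
\dot x=A(t)x+B(t)u,\qquad y=C(t)x,\qquad x\in\mathbb R^n,\quad t\ge0. \tag{2.1}
$$
Unless stated otherwise, the coefficients are measurable and bounded. We fix $a\ge1$ bounding $\|A\|$, $\operatorname{tr}BB^T$ and $\operatorname{tr}C^TC$. The transition matrix of the plant $\dot x=A(t)x$ is $\Phi_A(t,s)$. The observability Gramian and the output energy are
$$
M(s,t)=\int_s^t\Phi_A^T(r,s)C^T(r)C(r)\Phi_A(r,s)\,dr,\qquad \mathcal E(s,t)=\int_s^t\operatorname{tr}C^T(r)C(r)\,dr .
$$
Both are nondecreasing in $t$. The system is *completely observable* if for each $s$ there is $t>s$ with $M(s,t)>0$.

An observer with gain $L$ has the error equation
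$$
\dot{\tilde x}=(A(t)-L(t)C(t))\tilde x, \tag{2.2}
$$
whose transition matrix is denoted by $\Phi_L(t,s)$. A gain is *admissible* if it is measurable and bounded. The gains constructed below are piecewise continuous whenever $C$ is.

**Definition 1.** The exponent of a solution is $\chi(x)=\limsup_{t\to\infty}t^{-1}\ln|x(t)|$. The *Lyapunov spectrum* is the list $\lambda_1\le\dots\le\lambda_n$ in which each $\lambda$ occurs $\dim\{\chi\le\lambda\}-\dim\{\chi<\lambda\}$ times. System (2.2) is *regular* if $t^{-1}\ln\det\Phi_L(t,0)\to\sum\lambda_i$. The spectrum is *assignable* if every such list is the spectrum of (2.2) for some admissible gain.

**Definition 2.** System (2.1) is *non-uniformly exponentially detectable* (NUED) with rate $\beta>0$ and non-uniformity $\varepsilon\ge0$ if, for some admissible gain and some constant $\mathcal M$,
$$
\|\Phi_L(t,s)\|\le\mathcal M e^{\varepsilon s-\beta(t-s)}\qquad (t\ge s\ge0). \tag{2.3}
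$$

This is the notion of [6, 7] on the half-line, with the added requirement that the gain be bounded. Following [7], we call the plant *anti-stable* if $\|\Phi_A(s,t)\|\le\mathcal Me^{\mu t-\alpha(t-s)}$ for $t\ge s\ge0$, with $\alpha>\mu\ge0$.

## 3. Non-uniform framework for observability

Non-uniform complete observability (NUCO) [6, 7] requires
$$M(t,t+\sigma)\ge e^{-2\nu_0t}\vartheta_0(\sigma)I\qquad\text{for }\sigma\ge\sigma_0(t),$$
for some positive functions $\vartheta_0$ and $\sigma_0$. Its other inequalities follow from this one when the coefficients are bounded. We use the following two conditions.

**(O)** There are $\theta>1$ and $\nu\ge0$ such that $M(t,\theta t)\ge e^{-\nu t}I$ for all large $t$.

**(E)** $\liminf_{t\to\infty}\mathcal E(0,t)/t>0$.

Condition (O) is NUCO with constant $\vartheta_0$ and $\sigma_0(t)=O(1+t)$. Example 2 shows that NUCO with unrestricted $\vartheta_0$ and $\sigma_0$ would not suffice.

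The next lemma gives the necessity of both conditions. Its Gramian estimate adapts the argument of [7, 9, 18].

**Lemma 1.** *Let $\operatorname{tr}L^TL\le k^2$ on $[s,t]$ and put*
$$q=\|\Phi_A(s,t)\Phi_L(t,s)\|,\qquad \Gamma=\max_{s\le r\le r'\le t}\|\Phi_L(r',r)\|.$$
*If $q\le1/2$, then*
$$
\mathcal E(s,t)\ge\frac{\ln^2q}{k^2(t-s)},\qquad M(s,t)\ge\frac{e^{-2a(t-s)}}{4k^2\Gamma^2(t-s)}\,I. \tag{3.1}
$$

*Proof.* Liouville's formula gives $\exp(-\int_s^t\operatorname{tr}LC)\le q^n\le q$. By the Cauchy–Schwarz inequality, $|\ln q|\le k\sqrt{(t-s)\mathcal E(s,t)}$. Next, variation of constants gives
$$
\Phi_A(t,s)x=\Phi_L(t,s)x+\int_s^t\Phi_L(t,r)L(r)C(r)\Phi_A(r,s)x\,dr .
$$
Multiplying by $\Phi_A(s,t)$, we obtain
$$|x|\le q|x|+e^{a(t-s)}\Gamma k\sqrt{t-s}\,(x^TM(s,t)x)^{1/2}.\qquad\square$$

**Remark 1.** The main theorem of [7, Section 5] assumes an anti-stable plant, a stable error system, and exponential bounds on $L$ and $C$ that make $\|LC\|$ integrable. These hypotheses cannot hold together. The first two give $\det(\Phi_A(0,t)\Phi_L(t,0))\to0$, while the third keeps this determinant away from zero. Corollary 1 below gives a reciprocal result for bounded coefficients that avoids this obstruction.

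**Definition 3.** Let $\sigma\ge1$. An interval $J=[s,t]$ is a *$\sigma$-window* if
$$
\int_J\|A\|\le\sigma,\qquad \mathcal E(J):=\mathcal E(s,t)\le\sigma,\qquad M(s,t)\ge e^{-\sigma}I .
$$

## 4. Attainability by output injection in a non-uniform context

Throughout this section we work on consecutive $\sigma$-windows and put $R=e^\sigma$. The letter $c$ denotes positive constants that **depend only on $n$** and may change from line to line. Since $R\ge e$, numerical factors can be absorbed into $R^c$. A matrix $G$ is *moderate* if $\ell(G)\le c\sigma$. This holds whenever $\|G\|\le R^c$ and $|\det G|\ge R^{-c}$.

On a window $J$ we set
$$
S=\frac{\sigma}{\mathcal E(J)}\,C^TC,\qquad L=-\frac{\sigma}{\mathcal E(J)}\,QC^T, \tag{4.1}
$$
where $Q(t)$ is an $n\times n$ matrix to be chosen. Then
$$A-LC=A+QS,\qquad S\ge C^TC,\qquad \int_J\operatorname{tr}S=\sigma .$$

A matrix is *attainable at cost $r$* on a chain of windows if it is the transition matrix across the chain for some $Q$ with $\sup\|Q\|\le r$. The *peak* of this gain is $\max_{s\le t}\|\Phi_L(t,s)\|$ over the chain. On $j$ windows, Gronwall's inequality gives
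$$
\ell(\Phi_L(t,s))\le j(1+r)\sigma. \tag{4.2}
$$
When chains are concatenated, the cost is the largest of the costs and the peak is at most the product of the peaks.

The first lemma is a quantitative form of the known local attainability of transition matrices; compare [12, 13].

**Lemma 2.** *Let $\Phi$ be the transition matrix of the plant across one window. If $\|E-I\|\le\eta:=R^{-8}$, then $\Phi E$ and $E\Phi$ are attainable at cost $1$.*

*Proof.* Since $E\Phi=\Phi(\Phi^{-1}E\Phi)$, it suffices to attain $\Phi E$ when $\|E-I\|\le R^{-6}$. On the window $[t_0,t_1]$ put
$$
\Phi(t)=\Phi_A(t,t_0),\quad G(t)=\int_{t_0}^t\Phi^TS\Phi,\quad Z=(E^{-1}-I)G(t_1)^{-1},\quad Y(t)=I+ZG(t).
$$
We have $\|G(t)\|\le R^3$, $\|G(t_1)^{-1}\|\le R$ and $\|Z\|\le R^{-4}$. Hence $\|Y^{-1}\|\le2$. The matrix $X=\Phi Y^{-1}$ solves $\dot X=(A+QS)X$ with $Q=-\Phi Y^{-1}Z\Phi^T$. Moreover $\|Q\|\le2R^{-2}\le1$, $X(t_0)=I$ and $X(t_1)=\Phi E$. $\square$

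Note that if $|z'-z|\le\eta|z|$, there is such an $E$ with $Ez=z'$.

The second lemma stretches or contracts a prescribed direction by an arbitrary factor.

**Lemma 3.** *Given two consecutive windows and a unit vector $v$, there is a moderate matrix $P$ with the following property. For every $\rho>0$ there is a vector $w$ such that*
$$1+w^Tv=\rho,\qquad |w|\le R^c\max\{1,\rho\},$$
*and $P(I+vw^T)$ is attainable at cost $c(1+|\ln\rho|/\sigma)$, with peak at most $R^c\max\{1,\rho\}$.*

*Proof.* Let the windows be $[t_0,t_1]$ and $[t_1,t_2]$. Put $\Phi=\Phi_A(t_1,t_0)$ and $v'=\Phi v/|\Phi v|$.

We first produce a solution that is well seen by the output. Let $\kappa=22n$, and let $\Psi(t,s)$ be the transition matrix of $A+\kappa S$ on the second window. It is moderate by (4.2). By Liouville's formula, $\Psi_*=\Psi(t_2,t_1)$ has determinant at least $R^{\kappa-n}$. So $|\Psi_*u|\ge R^{21}$ for some unit vector $u$. For one choice of sign, $x_1=v'\pm\eta u$ satisfies $|\Psi_*x_1|\ge R^{13}$. On the first window, use Lemma 2 to attain $E\Phi$ with $Ev'=x_1$.

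Put $x(t)=\Psi(t,t_1)x_1$ and $\xi=x/|x|$. We have $1/2\le|x_1|\le R$ and
$$\frac{d}{dt}\ln|x|=\xi^TA\xi+\kappa\,\xi^TS\xi .$$
Integration gives $12\sigma\le\sigma+\kappa\int\xi^TS\xi$, that is,
$$
\int_{t_1}^{t_2}\xi^TS\xi\ge\frac{\sigma}{2n}. \tag{4.3}
$$
The function $h=\xi^TS\xi-\operatorname{tr}S/(4n)$ therefore has integral at least $\sigma/(4n)$. Set $\phi=\min\{1,j\max(h,0)\}$ and $g=\phi\,\xi^TS\xi$. For a sufficiently large $j$,
$$
\int_{t_1}^{t_2}g\ge\frac{\sigma}{5n},\qquad \phi\|S\|\le4n\,g. \tag{4.4}
$$

On the second window choose
$$
Q=\kappa I+k\phi\,\xi\xi^T,\qquad k=\ln\rho\Big/\!\int_{t_1}^{t_2}g .
$$
This has the stated cost. The closed-loop solution with value $z$ at time $s$ is $\Psi(t,s)z+\alpha(t)x(t)$, where
$$
\dot\alpha=kg\,\alpha+k\phi\,\frac{\xi^TS\,\Psi(t,s)z}{|x|},\qquad\alpha(s)=0. \tag{4.5}
$$
By (4.4), the last term is at most $|k|gR^c|z|$ in modulus. Hence, for $t\ge s$,
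$$
|\alpha(t)|\le R^c|z|\,\big|e^{k\int_s^tg}-1\big|\le R^c|z|\max\{1,\rho\}.
$$
This proves the bound on the peak.

For $s=t_1$, the value $\alpha(t_2)$ is linear in $z$, say $\alpha(t_2)=w_0^Tz$. The transition matrix across the second window is then $\Psi_*(I+x_1w_0^T)$. For $z=x_1$, equation (4.5) reads $\dot\alpha=kg(1+\alpha)$, so $1+w_0^Tx_1=\rho$. Since $E\Phi v$ is a multiple of $x_1$,
$$
\Psi_*(I+x_1w_0^T)E\Phi=P(I+vw^T),\qquad P=\Psi_*E\Phi,
$$
for a vector $w$ with $1+w^Tv=\rho$. The bound on $|w|$ follows from the bound on the peak. $\square$

We now insert a small correction between a stretch and a contraction. In the next three lemmas $n\ge2$. **No constant $c$ depends on $K$**, including those in the word "moderate".

**Lemma 4.** *Given five consecutive windows, a unit vector $v$ and $K\ge1$, there are a moderate $P$ and a unit vector $\omega$ with $|\omega^Tv|\ge R^{-c}$ such that $P(I+z\omega^T)$ is attainable at cost $cK$ for every $z\perp\omega$ with $|z|\le R^K$.*

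*Proof.* Lemma 3, applied to $v$ on the first two windows, gives a matrix $P_1$. Let $\Phi$ be the transition matrix of the plant across the third window. Lemma 3, applied to $v_2=\Phi P_1v/|\Phi P_1v|$ on the last two windows, gives a matrix $P_2$.

Choose $c_1\ge1$, depending only on $n$, with $\|P_1\|\|P_1^{-1}\|R^{-c_1}\le\eta$, and put $\rho=R^{K+c_1}$. Use the factor $\rho$ on the first pair of windows and $1/\rho$ on the last pair. Let $w_1,w_2$ be the resulting vectors and put $\omega=w_1/|w_1|$. Then
$$|\omega^Tv|=(\rho-1)/|w_1|\ge R^{-c}.$$

On the third window, Lemma 2 attains $\Phi P_1(I+\rho^{-1}z\omega^T)P_1^{-1}$. The total transition matrix is
$$
P_2\Phi P_1\,(I+v\tilde w^T)(I+\rho^{-1}z\omega^T)(I+vw_1^T),
$$
where $I+v\tilde w^T=(\Phi P_1)^{-1}(I+v_2w_2^T)\Phi P_1$. In particular $1+\tilde w^Tv=1/\rho$ and $|\tilde w|\le R^c$.

Since $w_1^Tz=0$ and $(\omega^Tv)w_1=(\rho-1)\omega$, direct multiplication gives
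$$
(I+\rho^{-1}z\omega^T)(I+vw_1^T)=(I+vw_1^T)(I+z\omega^T).
$$
Furthermore,
$$
D:=(I+v\tilde w^T)(I+vw_1^T)=I+v(\tilde w+\rho^{-1}w_1)^T .
$$
This matrix has determinant $1$ and norm at most $R^c$, so it is moderate. It does not depend on $z$. Take $P=P_2\Phi P_1D$. $\square$

To concatenate these constructions we use the identity
$$
(I+z\omega^T)U=U\big(I+(U^{-1}z)(U^T\omega)^T\big). \tag{4.6}
$$
It preserves the orthogonality of the two vectors. If $U$ is moderate, it changes their lengths by factors between $R^{-c}$ and $R^c$. We can thus move any preceding moderate matrix to the left of a shear, at the price of replacing $K$ by $K+c$.

The vector $\omega$ in Lemma 4 is not prescribed. The next two lemmas remove this defect.

**Lemma 5.** *Given $5n+2$ consecutive windows and unit vectors $p,q$, some matrix $H$ with $H^Tq=p$ is attainable at cost $c$.*

*Proof.* Let $K\ge1$ be fixed later. Apply Lemma 4 successively $n$ times on the middle $5n$ windows. At step $i$, let $U_i$ be the product of the moderate matrices already obtained. Choose a unit vector $v_i\perp\omega_1,\dots,\omega_{i-1}$, apply the lemma to $U_iv_i/|U_iv_i|$, and use (4.6).

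This gives unit vectors $\omega_i$ with $|\omega_i^Tv_i|\ge R^{-c}$ and a moderate $P$ such that all the matrices
$$
P\,T_n\cdots T_1,\qquad T_i=I+z_i\omega_i^T,\quad z_i\perp\omega_i,\quad|z_i|\le R^K,
$$
are attainable at cost $cK$. Each $\omega_i$ is at distance at least $R^{-c}$ from the span of its predecessors. So the matrix with columns $\omega_i$ is moderate. Let $\omega_i^*$ be the dual basis.

Using Lemma 2 on the first and last windows, we attain $H=\Phi'E'P\,T_n\cdots T_1E\Phi$. The equation $H^Tq=p$ becomes
$$
T_1^T\cdots T_n^T\hat q=\hat p,\qquad \hat q=P^TE'^T\Phi'^Tq,\quad \hat p=(E^T)^{-1}(\Phi^T)^{-1}p .
$$
As $E$ and $E'$ vary, $\hat p$ and $\hat q$ cover balls of radius $R^{-c}$. We may therefore arrange that all their coordinates in the basis $(\omega_i)$ have modulus in $[R^{-c},R^c]$.

If $z_i=s_i\omega_j^*$ with $j\ne i$, then $z_i\perp\omega_i$. The matrix $T_i^T$ then adds $s_i$ times the $j$-th coordinate to the $i$-th and changes nothing else. For $i=n,\dots,1$, choose $s_i$ so as to replace the $i$-th coordinate of $\hat q$ by that of $\hat p$. All coordinates keep their modulus in $[R^{-c},R^c]$. Thus $|z_i|\le R^{c_2}$ with $c_2\ge1$ independent of $K$. Take $K=c_2$. $\square$

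**Lemma 6.** *Given $5n+7$ consecutive windows, a unit vector $p$ and $K\ge1$, there is a moderate $P$ such that $P(I+zp^T)$ is attainable at cost $cK$ for every $z\perp p$ with $|z|\le R^K$.*

*Proof.* Apply Lemma 4 on the last five windows, with any $v$ and with $K+c$ in place of $K$, to obtain $\omega$. On the preceding windows, Lemma 5 attains a matrix $H$ with $H^T\omega=p$. This matrix is moderate by (4.2). Now use (4.6) with $U=H$. $\square$

We can now prove the result of this section.

**Theorem 1.** *There are $N\in\mathbb N$ and $c_0\ge1$, depending only on $n$, with the following property. Let $J_i=[t_{i-1},t_i]$, $1\le i\le N$, be $\sigma$-windows, and let $\det H>0$. Then there is a gain such that $\Phi_L(t_N,t_0)=H$ and*
$$
\|L(t)\|\le c_0\,\frac{\sigma+\ell(H)}{\mathcal E(J_i)}\,\|C(t)\|\qquad(t\in J_i). \tag{4.7}
$$
*If $\|H\|\le1$, the gain can be chosen so that, in addition,*
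$$
\|\Phi_L(t,s)\|\le e^{c_0\sigma}\qquad(t_0\le s\le t\le t_N). \tag{4.8}
$$

*Proof. Step 1: determinant one.* Every $G$ with $\det G=1$ is a product of shears $I+s\,\mathbf e_i\mathbf e_j^T$, $i\ne j$, with $|s|\le e^{n\ell(G)}$. The sequence of pairs $(i,j)$ can be taken to depend only on $n$.

To see this, write $G=O_1DO_2$ with $O_1,O_2\in SO(n)$ and $D$ positive diagonal. Factor $O_1,O_2$ into rotations by angles $|\varphi|\le\pi/2$ in a fixed sequence of coordinate planes. Factor $D$ into $n-1$ matrices of the form $\operatorname{diag}(d,1/d)$ in coordinate planes. With $U(s)=\begin{pmatrix}1&s\\0&1\end{pmatrix}$ and $V(s)=U(s)^T$, these factors are
$$
U(-\tan\tfrac\varphi2)V(\sin\varphi)U(-\tan\tfrac\varphi2)\quad\text{and}\quad U(d)V(-1/d)U(d)U(-1)V(1)U(-1).
$$

Apply Lemma 6 once for each pair $(i,j)$. Each time take $p$ parallel to $(U^T)^{-1}\mathbf e_j$, where $U$ now denotes the product of the preceding moderate matrices, and use (4.6). The outcome is as follows. On a number of windows depending only on $n$, for each $K\ge1$, there is a moderate $P$ such that $PG$ is attainable at cost $cK$ whenever $\det G=1$ and $\ell(G)\le K\sigma$. For $n=1$ this holds with no windows and $P=1$.

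*Step 2: the determinant.* Apply Step 1 with $K=c_3(1+\ell(H)/\sigma)$. On one further window take $Q=qI$, and let $D_q$ be the transition matrix. Since $\det D_q=R^q\det D_0$, there is $q$ with
$$\det(D_qP)=\det H,\qquad |q|\le c(1+\ell(H)/\sigma).$$
Then $G=P^{-1}D_q^{-1}H$ has determinant one and $\ell(G)\le c(\sigma+\ell(H))$, with $c$ independent of $c_3$. For $c_3$ large enough, $\ell(G)\le K\sigma$. Thus $H=D_qPG$ is attainable at cost $c(1+\ell(H)/\sigma)$ on $N_1$ windows, where $N_1$ depends only on $n$.

The same holds on $N=(n+2)N_1+2n$ windows. Take $Q=0$ on the extra windows and correct $H$ by the corresponding moderate matrix. By (4.1), this proves (4.7).

*Step 3: the peak.* If $\|H\|\le1$, write $H=O_1D_1\cdots D_nO_2$ with $O_1,O_2\in SO(n)$ and
$$D_i=I+(\rho_i-1)\mathbf e_i\mathbf e_i^T,\qquad e^{-\ell(H)}\le\rho_i\le1 .$$
By Step 2 and (4.2), a moderate matrix of positive determinant is attainable on $N_1$ windows with peak $R^c$. This applies to $O_1$ and $O_2$.

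Lemma 3, with $v=\mathbf e_i$ and $\rho=\rho_i$, attains with peak $R^c$ a matrix
$$
P(I+\mathbf e_iw^T)=P'D_i,\qquad P'=P(I+\mathbf e_iw'^T),\quad w'=w-(w^T\mathbf e_i)\mathbf e_i .
$$
Here $P'$ is moderate and $\det P'>0$. Following this gain by one that attains $P'^{-1}$, we attain $D_i$ on $N_1+2$ windows. The peak is $R^c$ and the cost is $c(1+\ell(H)/\sigma)$. Concatenation proves (4.7) and (4.8). $\square$

## 5. Main result; observability, detectability and the Lyapunov spectrum

### 5.1. The pole placement theorem

**Theorem 2.** *Let $A$ and $C$ be measurable and bounded on $[0,\infty)$. The following statements are equivalent.*

1. *The Lyapunov spectrum of (2.2) is assignable.*
2. *System (2.1) is NUED with every rate $\beta>0$, where the non-uniformity may depend on $\beta$.*
3. *Some admissible gain satisfies $\limsup_{t\to\infty}t^{-1}\ln\big(\|\Phi_A(0,t)\|\,\|\Phi_L(t,0)\|\big)<0$.*
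4. *Conditions (O) and (E) hold.*

*In this case, the spectrum $\lambda_1,\dots,\lambda_n$ can be assigned with $\sup\|L\|\le k_*(1+\max|\lambda_i|)$, where $k_*$ depends only on $A$ and $C$.*

The order of this bound is optimal, because $|\lambda_i|\le a+\sqrt a\,\sup\|L\|$.

*Proof.* For an admissible gain, let $a_1$ bound both $\|A\|$ and $\|A-LC\|$.

$1\Rightarrow2$. Assign the value $-\beta-1$ to all exponents. Then $\|\Phi_L(t,0)\|\le\mathcal Me^{-\beta t}$. Together with $\|\Phi_L(0,s)\|\le e^{a_1s}$, this gives (2.3) with $\varepsilon=a_1$.

$2\Rightarrow3$. Take $\beta>a$ and $s=0$.

$3\Rightarrow4$. There is $\gamma>0$ with $\|\Phi_A(0,t)\|\|\Phi_L(t,0)\|\le e^{-\gamma t}$ for large $t$. Lemma 1 on $[0,t]$ gives (E). For $\theta>\max\{1,2a_1/\gamma\}$ and large $t$,
$$
\|\Phi_A(t,\theta t)\Phi_L(\theta t,t)\|\le e^{(2a_1-\gamma\theta)t}\le\tfrac12 .
$$
Lemma 1 on $[t,\theta t]$, with $\Gamma\le e^{a_1\theta t}$, gives (O).

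$4\Rightarrow1$. We proceed in four steps.

*Step 1: blocks.* Condition (O) persists when $\theta$ is increased. By (E) and $\mathcal E(0,t)\le at$, we may assume that $\mathcal E(t,\theta t)\ge t$ for large $t$. Put $\Theta=\theta^N$. For large $T$, the interval $[T,\Theta T]$ consists of $N$ windows with $\sigma=(a+\nu)\Theta T$, each of energy at least $T$.

Theorem 1 therefore gives constants $T_0,k_0\ge1$ with the following property. For $T\ge T_0$, every $H$ with $\det H>0$ equals $\Phi_L(\Theta T,T)$ for a gain satisfying
$$
\|L\|\le k_0(1+\ell(H)/T),\qquad\text{with peak at most } e^{k_0T}\text{ if }\|H\|\le1. \tag{5.1}
$$
Set
$$T_j=\Theta^jT_0,\qquad\Lambda=1+\max|\lambda_i|,\qquad K=k_0+\Lambda\Theta .$$
We call $[T_j,T_{j+1}]$ block $j$. Constants in $O(\cdot)$ depend only on $A$ and $C$. Take $L=0$ on $[0,T_0]$. We construct $L$ block by block and follow the columns $x_1,\dots,x_n$ of
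$$X(t)=e^{-KT_0}\Phi_L(t,T_0).$$

*Step 2: descents.* Suppose that $X(T_j)=D_j$ is a positive diagonal matrix with $D_j\le e^{-KT_j}I$. Given a positive diagonal $D_{j+1}\le D_j$, apply (5.1) with $H=D_{j+1}D_j^{-1}$. Then $X(T_{j+1})=D_{j+1}$ and
$$
\|X(t)\|\le e^{(k_0-K)T_j}\le e^{-\Lambda t}\qquad\text{on block } j. \tag{5.2}
$$
We call such a block a *descent*.

*Step 3: a cycle with index $i$.* Suppose that $T=T_j$ and $X(T)=e^{-KT}I$. Put $K'=(K+\Lambda)\Theta^3$. We first fix the gain on blocks $j+1$ and $j+2$, using (5.1) to attain $e^{K'T}I$ and then $e^{-K'T}I$. This gain is $O(\Lambda)$.

On $\mathcal I=[T_{j+1},T_{j+3}]$ let $Y(t)=\Phi_L(t,T_{j+1})$. Put $\mu_i=\lambda_i$ and $\mu_l=-\Lambda$ for $l\ne i$, and define
$$
d_l=\Big(\max_{t\in\mathcal I}e^{-\mu_lt}|Y(t)\mathbf e_l|\Big)^{-1},\qquad D=\operatorname{diag}(d_1,\dots,d_n).
$$
Evaluation at $T_{j+2}$ gives $d_l\le e^{-KT_{j+3}}$. Gronwall's inequality gives $d_l\ge e^{-O(\Lambda)T}$. We can therefore make block $j$ a descent to $D$, with a gain that is $O(\Lambda)$.

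On $\mathcal I$ we then have $X=YD$. Hence
$$
|x_l(t)|\le e^{\mu_lt}\ \text{ on }\mathcal I\text{ for all } l,\qquad |x_i(t^*)|=e^{\lambda_it^*}\ \text{ for some }t^*\in\mathcal I. \tag{5.3}
$$
Moreover $X(T_{j+3})=D\le e^{-KT_{j+3}}I$. For $r>j+3$, continue by descents to
$$D_r=\operatorname{diag}\big(\min\{d_l,e^{-KT_r}\}\big).$$
On block $r$ the required matrix satisfies $\ell(H)\le KT_{r+1}$, so the gain is again $O(\Lambda)$. After finitely many blocks, $D_r=e^{-KT_r}I$ and the cycle ends.

*Step 4: the spectrum.* Perform cycles with indices $1,\dots,n,1,\dots,n,\dots$ in succession. The resulting gain is $O(\Lambda)$ on the whole half-line. By (5.2) and (5.3), $|x_l(t)|\le e^{\lambda_lt}$ for all $l$ and all $t\ge T_0$.

Let $x=\sum b_lx_l\ne0$. Choose $i$ with $b_i\ne0$ and $\lambda_i$ as large as possible. Then $\chi(x)\le\lambda_i$. At the times $t^*$ of the cycles with index $i$, we have
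$$
|x(t^*)|\ge e^{\lambda_it^*}\Big(|b_i|-e^{-t^*}\sum_l|b_l|\Big).
$$
Thus $\chi(x)=\max\{\lambda_l:b_l\ne0\}$, and the spectrum is $\lambda_1,\dots,\lambda_n$. $\square$

**Corollary 1.** *Let $A$ and $C$ be bounded and let the plant be anti-stable. Then (2.1) is NUED, with some rate and some non-uniformity, if and only if (O) and (E) hold. In that case it is NUCO and its error spectrum is assignable.*

*Proof.* Anti-stability gives $\|\Phi_A(0,t)\|\le\mathcal Me^{-(\alpha-\mu)t}$. So (2.3) implies statement 3 of Theorem 2. The converse is the implication $4\Rightarrow2$. $\square$

### 5.2. The non-uniformity of the closed loop

In Theorem 2 the non-uniformity may grow with the rate, whereas [8] asks for $\varepsilon<\beta$. We now determine when it can be kept fixed, and when it can be made arbitrarily small. With the convention $\inf\emptyset=\infty$, define
$$
\begin{aligned}
\varepsilon_*&=\inf\{\varepsilon\ge0:\ \text{(2.1) is NUED with non-uniformity }\varepsilon\text{ and every rate}\},\\
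\nu_*&=\inf\{\nu\ge0:\ \text{for every }\theta>1,\ M(t,\theta t)\ge e^{-2\nu t}I\text{ for all large }t\},\\
\delta(\theta)&=\liminf_{t\to\infty}\frac{\mathcal E(t,\theta t)}{(\theta-1)t}.
\end{aligned}
$$

**Theorem 3.** *Let $A$ and $C$ be measurable and bounded.*

**(a)** *We have $\varepsilon_*<\infty$ if and only if $\nu_*<\infty$ and $\delta(\theta)>0$ for every $\theta>1$. In that case $\nu_*\le\varepsilon_*\le c\,\nu_*$, where $c$ depends only on $n$.*

**(b)** *The following statements are equivalent.*

1. *For every bounded measurable matrix $V(t)$, there is an admissible gain such that a change of variables $\tilde x=U(t)z$ with $\ell(U(t))=o(t)$ transforms (2.2) into $\dot z=V(t)z$.*
2. *Every spectrum is the spectrum of a regular system (2.2) with an admissible gain.*
3. *For every $\beta>0$, a single admissible gain satisfies (2.3) for every $\varepsilon>0$, with $\mathcal M$ depending on $\varepsilon$.*
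4. *$\nu_*=0$ and $\inf_{\theta>1}\delta(\theta)>0$.*

*Proof. Necessity in (a).* Suppose that (2.3) holds and that $\gamma:=(\beta-a)(\theta-1)-\varepsilon>0$. Apply Lemma 1 on $[t,\theta t]$, with $q\le\mathcal Me^{-\gamma t}$ and $\Gamma\le\mathcal Me^{\varepsilon\theta t}$. It gives
$$
\delta(\theta)\ge\Big(\frac{\gamma}{k(\theta-1)}\Big)^2,\qquad M(t,\theta t)\ge e^{-2(a(\theta-1)+\varepsilon\theta)t-o(t)}I. \tag{5.4}
$$
If $\varepsilon>\varepsilon_*$, such a gain exists for every $\theta>1$. Since $M(t,\theta t)$ is nondecreasing in $\theta$, letting $\theta\downarrow1$ gives $\nu_*\le\varepsilon$.

*Sufficiency in (a).* Fix $\nu>\nu_*$ and $\beta>0$. Put $c'=4c_0+1$ and $\beta'=\beta+c'\nu$. Choose $\theta>1$ such that $\Theta=\theta^N\le2$ and $(\Theta-1)\max\{a,\beta'\}\le\nu$.

For large $T_0$, each block $[T_j,T_{j+1}]$ with $T_j=\Theta^jT_0$ consists of $N$ windows with $\sigma=4\nu T_j$. Their energies are at least $\frac12\delta(\theta)(\theta-1)T_j$. Use Theorem 1 to attain $e^{-\beta'(T_{j+1}-T_j)}I$ on each block. The gain is bounded by (4.7).

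For $t\ge s\ge T_0$, apply (4.8) on the incomplete blocks at the two ends of $[s,t]$. Since $\beta'(T_{j+1}-T_j)\le\nu T_j$, we obtain
$$
\|\Phi_L(t,s)\|\le e^{c'\nu(t+s)-\beta'(t-s)}=e^{2c'\nu s-\beta(t-s)} .
$$
Take $L=0$ on $[0,T_0]$, which only changes the constant. Thus $\varepsilon_*\le2c'\nu_*$.

*Proof of (b).* $1\Rightarrow2$. Take $V=\operatorname{diag}(\lambda_i)$. The change of variables preserves the exponents and the growth rate of the determinant.

$2\Rightarrow3$. Take a regular system with all exponents equal to $-\beta-1$. Then $\|\Phi_L(t,0)\|\le e^{-(\beta+1)t+o(t)}$. The inequality $\|G^{-1}\|\le\|G\|^{n-1}/|\det G|$ gives $\|\Phi_L(0,s)\|\le e^{(\beta+1)s+o(s)}$. Multiplying these estimates proves (2.3) for every $\varepsilon>0$.

$3\Rightarrow4$. Take $\beta=a+1$ and let $\varepsilon\downarrow0$ in (5.4). The gain is fixed, so $\delta(\theta)\ge k^{-2}$ for all $\theta$. Also $\nu_*=0$ by (a).

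$4\Rightarrow1$. Put $\delta=\frac12\inf\delta(\theta)$ and $\theta_r=1+1/r$ for $r\in\mathbb N$. Choose increasing times $\tau_r\ge r$ such that
$$
M(t,\theta_rt)\ge e^{-t/r}I,\qquad\mathcal E(t,\theta_rt)\ge\delta t/r\qquad(t\ge\tau_r).
$$
Define
$$T_0=\tau_1,\qquad r_j=\max\{r:\tau_r\le T_j\},\qquad T_{j+1}=\theta_{r_j}^NT_j .$$
Then $T_{j+1}\ge T_j+1$. Hence $r_j\to\infty$ and $T_{j+1}-T_j=O(T_j/r_j)=o(T_j)$.

Block $j$ consists of $N$ windows with $\sigma=2^NaT_j/r_j$, each of energy at least $\delta T_j/r_j$. Attain $\Phi_V(T_{j+1},T_j)$ on this block, and take $L=0$ on $[0,T_0]$. The gain is bounded by (4.7). The matrix $U(t)=\Phi_L(t,T_0)\Phi_V(T_0,t)$ equals $I$ at every $T_j$. Since both systems have bounded coefficients, $\ell(U(t))=O(T_{j+1}-T_j)=o(t)$ on block $j$. $\square$

We do not determine the best constant $c$ in (a).

### 5.3. Examples

For rational coefficients the criterion becomes algebraic.

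**Corollary 2.** *Let the entries of $A$ and $C$ be rational functions that are bounded on $[0,\infty)$. The spectrum of (2.2) is assignable if and only if (2.1) is completely observable and $\lim_{t\to\infty}C(t)\ne0$. In that case all statements of Theorem 3(b) hold.*

*Proof.* Necessity follows from (O) and (E). Conversely, $\delta(\theta)=\lim\operatorname{tr}C^TC>0$, so it remains to prove $\nu_*=0$.

As in [17], put $C_0=C$ and $C_{i+1}=C_iA+\dot C_i$. These matrices are rational and bounded, and $y^{(i)}=C_ix$ along solutions of the plant. By analyticity and observability, $\mathcal O(t)=\sum_{i\le q}C_i^TC_i$ is invertible at $t=0$ for some $q$. Its determinant is then a nonzero rational function. So $\mathcal O(t)\ge t^{-p}I$ for some $p\ge1$ and all large $t$.

Let $|x(t)|=1$ and $0<h\le1$. Taylor's formula and the equivalence of norms on polynomials of degree at most $q$ give
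$$
\|y\|_{L^2(t,t+h)}\ge k_1h^{q+1/2}t^{-p/2}-k_2h^{q+3/2},
$$
with positive constants $k_1,k_2$. Taking $h=t^{-p}$ shows that $M(t,t+1)\ge t^{-p'}I$ for some $p'$ and all large $t$. Hence $\nu_*=0$. $\square$

**Example 1.** Let $A=0$ and $C(t)=(1,(1+t)^{-1},\dots,(1+t)^{1-n})$, with $n\ge2$. The only limit system is unobservable. Nevertheless, bounded gains produce regular error systems with any spectrum.

**Example 2.** Let $A=0$.

- For $n=1$ and $C=(1+t)^{-1}$, condition (O) holds and (E) fails.
- For $C=\operatorname{diag}(1,e^{-t^2})$, condition (E) holds and (O) fails. This system is NUCO, with $\sigma_0(t)=t+1$ and $\vartheta_0(\sigma)=e^{-2\sigma^2}$.
- For $C=\operatorname{diag}(1,e^{-\nu t})$ with $\nu>0$, the spectrum is assignable and $\nu\le\varepsilon_*\le c\nu$. The statements of Theorem 3(b) fail.
- If $C=I$ on the intervals $[4^j,2\cdot4^j]$ and $C=0$ elsewhere, the spectrum is assignable but $\varepsilon_*=\infty$.

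**Example 3.** In Theorem 2, boundedness of $A$ cannot be replaced by non-uniform bounded growth. Consider
$$
\dot x_1=e^{-t}x_2,\qquad\dot x_2=e^tx_1,\qquad y=x_1 .
$$
In the variables $z=(e^tx_1,x_2)$ it becomes $\dot z_1=z_1+z_2$, $\dot z_2=z_1$, $y=e^{-t}z_1$. It follows that $\|\Phi_A(t,s)\|\le e^{s+2|t-s|}$ and that (O) and (E) hold.

For a bounded gain $L=(L_1,L_2)^T$, the off-diagonal entries of $A-LC$ are $e^{-t}$ and $e^t-L_2$. Both are positive for large $t$. The positive quadrant is then invariant, and $\tilde x_2$ is nondecreasing in it. So no bounded gain makes the error system asymptotically stable.

## 6. Consequence of duality; controllability and pole placement

### 6.1. State feedback

Consider the closed loop $\dot x=(A(t)-B(t)F(t))x$, with transition matrix $\Phi_F$. Put
$$
W(s,t)=\int_s^t\Phi_A(s,r)B(r)B^T(r)\Phi_A^T(s,r)\,dr,\qquad\mathcal E(s,t)=\int_s^t\operatorname{tr}BB^T .
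$$
The Lyapunov spectrum of an irregular system does not determine that of its adjoint. We therefore apply duality to Theorem 1, on finite intervals.

**Theorem 4.** *Let $A$ and $B$ be measurable and bounded. Theorems 1–3 and Corollary 1 hold for state feedback, with $C,L,M$ replaced by $B,F,W$ and detectability replaced by stabilizability. In particular, the Lyapunov spectrum of $A-BF$ is assignable by bounded feedback if and only if there are $\theta>1$ and $\nu\ge0$ with*
$$
W(t,\theta t)\ge e^{-\nu t}I\ \text{ for large }t,\qquad\text{and}\qquad\liminf_{t\to\infty}\frac1t\int_0^t\operatorname{tr}BB^T>0 .
$$

*Proof.* The dual pair $(A^T(-t),B^T(-t))$ has observability Gramian $\Phi_A(t,s)W(s,t)\Phi_A^T(t,s)$ on $[-t,-s]$. A $\sigma$-window defined through $W$ therefore reflects to a $3\sigma$-window of the dual pair.

Apply Theorem 1 to the dual pair and to $H^T$, and set $F(t)=L^T(-t)$. Then $\Phi_F(t,s)=\Phi_L^T(-s,-t)$. This proves Theorem 1 for state feedback, with $3c_0$ in place of $c_0$.

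The first inequality of Lemma 1 is proved as before. For the second, multiply the identity
$$
I=\Phi_A(s,t)\Phi_F(t,s)+\int_s^t\Phi_A(s,r)B(r)F(r)\Phi_F(r,s)\,dr \tag{6.1}
$$
on the left by $x^T$. This gives $W(s,t)\ge(4k^2\Gamma^2(t-s))^{-1}I$.

The proofs of Theorems 2 and 3 and Corollary 1 use the form of the closed loop only through Theorem 1 and Lemma 1. Since $W(s,t)$ is also nondecreasing in $t$, they apply unchanged. $\square$

### 6.2. Discrete time

Consider $x_{j+1}=(A_j-B_jF_j)x_j$, where $A_j$, $A_j^{-1}$ and $B_j$ are bounded. A feedback is admissible if $F_j$ and $(A_j-B_jF_j)^{-1}$ are bounded, as in [3, 5]. Put
$$
W(j,l)=\sum_{i=j}^{l-1}\Phi_A(j,i+1)B_iB_i^T\Phi_A^T(j,i+1).
$$

**Theorem 5.** *Under these assumptions, the Lyapunov spectrum is assignable by admissible feedback if and only if there are an integer $\theta\ge2$ and $\nu\ge0$ with*
$$
W(j,\theta j)\ge e^{-\nu j}I\ \text{ for large }j,\qquad\text{and}\qquad\liminf_{j\to\infty}\frac1j\sum_{i<j}\operatorname{tr}B_iB_i^T>0 .
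$$

*Proof.* Suppose that the spectrum is assignable. Choose $F$ and $\gamma>0$ with $\|\Phi_A(0,j)\|\|\Phi_F(j,0)\|\le e^{-\gamma j}$ for large $j$. The numbers $|\det(I-A_i^{-1}B_iF_i)|$ are bounded away from zero and equal $1+O(\|B_i\|)$. Hence they are at least $e^{-k\|B_i\|}$ for some $k>0$. It follows that $\sum_{i<j}\|B_i\|\ge\gamma j/k$, and the Cauchy–Schwarz inequality gives the energy condition.

For a large integer $\theta$ and all large $j$, we have $\|\Phi_A(j,\theta j)\Phi_F(\theta j,j)\|\le1/2$, as in Theorem 2. The Gramian bound then follows from the discrete form of (6.1),
$$
I=\Phi_A(j,l)\Phi_F(l,j)+\sum_{i=j}^{l-1}\Phi_A(j,i+1)B_iF_i\Phi_F(i,j).
$$

Conversely, assume the two conditions. After changing the sign of one coordinate at suitable times, we may assume that $\det A_j>0$. Define a continuous-time system as follows.

- On $[j,j+\frac12)$ take $B(t)=0$ and a piecewise constant $A(t)$ with transition matrix $A_j$. The polar decomposition provides one that is bounded uniformly in $j$.
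- On $[j+\frac12,j+1)$ take $A(t)=0$ and $B(t)=\sqrt2\,B_j$.

Between integer times, its Gramian and energy equal the discrete ones. It therefore satisfies the criterion of Theorem 4, with $2\theta$ in place of $\theta$. For any bounded feedback $F(t)$,
$$
\Phi_F(j+1,j)=A_j-B_jF_j,\qquad F_j=\sqrt2\int_{j+1/2}^{j+1}F(r)\Phi_F(r,j)\,dr .
$$
The sequence $F_j$ is admissible, and the two closed loops have the same Lyapunov spectrum. Theorem 4 completes the proof. $\square$
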